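\documentclass[10pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}

\newcommand{\F}{\mathsf{F}}
\newcommand{\pp}{\mathsf{pp}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\SL}{\mathrm{SL}}

\title{Which Groups Admit Key-Homomorphic\\ Weak Pseudo-Random Functions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Valovich and Ald\`a build Private Stream Aggregation from a key-homomorphic weak pseudo-random function with values in an arbitrary finite group. We ask which groups can occur. By classical polynomial-time attacks, we prove that the group must be \emph{nilpotent} whenever it is solvable or a multiple of its exponent is public. This covers all permutation groups and all matrix groups over finite fields, whatever the keys and the function are. Among nilpotent groups, the class measures cryptographic strength: for constant $d$, a range of class at least $d$ yields non-interactive key exchange for $d+1$ parties, and class $d$ is attained from $d$-linear maps. In particular, class two is attained from standard pairings. Under a factoring assumption, we show that no black-box attack handles the remaining case of non-solvable groups of hidden order. As an application, we rule out fast decryption through a subgroup of prime order $p$ with easy discrete logarithms in every group of public order whose Sylow $p$-subgroups are cyclic.
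\end{abstract}

\section{Introduction}

Private Stream Aggregation (PSA), due to Shi et al.~\cite{Shi}, lets an untrusted analyst learn the sum of the users' values from one ciphertext per user and time-step. In the generic scheme of Valovich and Ald\`a~\cite{VA}, user $i$ sends $\F_{s_i}(t)\cdot\varphi(x_i)$ at time $t$. The mask comes from a key-homomorphic weak pseudo-random function (PRF) with values in a finite group, and $\varphi$ embeds an interval of integers additively. Decryption is fast if $\varphi$ is easy to invert. The groups are not required to be abelian.

There is a concrete reason to want this freedom. Earlier schemes with fast decryption use a group whose order is hidden by a trusted party~\cite{JL}. To avoid that party, \cite{VA} proposes the quadratic residues modulo $p^2$ for a public safe prime $p=2q+1$, with $\F_s(t)=t^s$ and $\varphi(x)=1+px$. This instantiation is insecure, for a well-known reason. The Fermat quotient $\lambda(u)=(u^q-1)/p \bmod p$ is a homomorphism, and
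\[\lambda\bigl(t^{s}(1+px)\bigr)=s\cdot\lambda(t)+qx \pmod p .\]
So one known plaintext with $\lambda(t)\neq0$ reveals $s \bmod p$, and with it all other plaintexts of that user. The group is $\Z_p\times\Z_q$, and the trouble is that the easy subgroup $\Z_p$ is also a quotient.

Since $q$ divides $p-1$, there is exactly one other group of order $pq$: the group $\Z_p\rtimes\Z_q$ of affine maps $x\mapsto ax+b$ over $\Z_p$ with $a$ a non-zero square. It looks like the ideal repair. Its order is public, and the translations give an embedding that is trivial to invert. Its only proper non-trivial quotient is the group of squares modulo $p$, where the Decisional Diffie-Hellman (DDH) problem is believed to be hard. Matrix groups such as $\SL_2(\FF_p)$ offer similar embeddings. All that is missing is a key-homomorphic weak PRF into such a group.\\

\noindent\textbf{Objectives.} This leads to the following questions.
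\begin{itemize}
\item Which finite groups are the range of a key-homomorphic weak PRF?
\item Can a non-abelian range be obtained from a standard assumption, and what would it imply?
\item Can non-commutativity reconcile a public group order with fast decryption?
\end{itemize}

\noindent\textbf{Contributions.} We show that the range must be nilpotent if it is solvable, and also if a multiple of its exponent is public. The attacks are classical and use only the group operations. They make no assumption on the structure of the key group, and they do not require $s\mapsto\F_s(t)$ to be surjective. In the solvable case they need no information about orders. In the other case the given multiple need not be factored. In particular, there is no key-homomorphic weak PRF into $\Z_p\rtimes\Z_q$, even if its elements are obfuscated and $p$ and $q$ are secret.

For nilpotent groups the answer depends on the class. We prove, with no further assumption, that a range of class at least $d$ gives non-interactive key exchange (NIKE) for $d+1$ parties, for every constant $d$. Thus \emph{any} non-abelian range of public order gives three-party NIKE, which is not known to follow from DDH alone. Conversely, a simple construction attains class two from pairings and class $d$ from $d$-linear maps.

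Finally, we show that the hypothesis of our attacks cannot be dropped. If unbalanced integers are hard to factor, then there is a key-homomorphic weak PRF into a black-box copy of $\SL_2(\FF_p)$ with secret $p$.\\

\noindent\textbf{Related Work.} Key-homomorphic PRFs go back to Naor, Pinkas and Reingold~\cite{NPR} and Boneh et al.~\cite{BLMR}, whose constructions have abelian ranges. Ernst and Koch~\cite{EK} give a later application to PSA. Closest to our work is the study of symmetric primitives with algebraic structure by Alamati, Montgomery, Patranabis and Roy~\cite{AMPR,AMP}. They derive public-key encryption and two-party NIKE from homomorphic weak PRFs. Our key exchange extends their two-party protocol, and Lemma~\ref{subprod} is their subset-sum argument. Multiparty NIKE is obtained in~\cite{AMPring} from weak PRFs that are homomorphic for both operations of a \emph{ring}; we use a single group operation. Commutators in nilpotent groups were proposed as multilinear maps in~\cite{MS,KTT}, for protocols in the style of Joux~\cite{Joux} whose security rests on discrete-logarithm-type assumptions in the chosen group.

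The earlier general attacks on group-homomorphic primitives that we know of are quantum. They compute orders of abelian or solvable groups~\cite{AGKP,AMPR,Wat}, and so they break the DDH-based constructions as well. We know of no earlier classical restriction of the range to nilpotent groups.

Our tools come from the theory of black-box groups~\cite{Bab,BCFLS}. The idea of entering a normal subgroup by powering a random element, used in Section~\ref{nonsolv}, is taken from that literature~\cite{BB,BPS}, where it serves to find non-abelian composition factors when information on the primes dividing the order is available. We need only the primes $2$, $3$ and $5$.

\section{Preliminaries}

\subsection{Problem statement}

Let $\kappa$ be the security parameter. A probabilistic polynomial-time (PPT) algorithm generates public parameters $\pp$. They describe finite groups $S$ and $G$, a set $M$, and an efficiently computable family $\F_s:M\to G$, $s\in S$. We call $G$ the \emph{range}; it is the group $G'$ of~\cite{VA}. Elements have unique encodings, the group operations are efficient, and $S$, $G$ and $M$ can be sampled uniformly. A known polynomial $\ell=\ell(\kappa)$ satisfies $|S|,|G|\le 2^\ell$. A hypothesis on $G$ is meant to hold for all $\pp$, and all algorithms receive $\pp$.

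We assume that $1/|M|$ is negligible. Otherwise the question is trivial, since for small $M$ the key can list one element of $G$ for each input.

\subsection{Definitions}

\begin{Def}[Key-homomorphic weak PRF]
The family $\F$ is \emph{key-homomorphic} if $f_t:s\mapsto\F_s(t)$ is a homomorphism $S\to G$ for every $t\in M$. It is a \emph{weak PRF} if, for uniform $s$ and polynomially many independent uniform $t_j$, the pairs $(t_j,\F_s(t_j))$ are computationally indistinguishable from pairs $(t_j,y_j)$ with independent uniform $y_j\in G$.
\end{Def}

\begin{Def}[NIKE]
In a \emph{$k$-party NIKE}, $k$ parties with fixed roles receive public parameters and simultaneously publish one message each. With overwhelming probability, all of them can then compute the same $\kappa$-bit key. Given the parameters and the messages, the key must be computationally indistinguishable from uniform.
\end{Def}

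We write $[m]=\{1,\dots,m\}$. Commutators are $[x,y]=x^{-1}y^{-1}xy$ and $[x,y,z]=[[x,y],z]$. The derived series of a finite group $H$ is $H^{(0)}=H$, $H^{(i+1)}=[H^{(i)},H^{(i)}]$, with $H'=H^{(1)}$. The lower central series is $\gamma_1(H)=H$, $\gamma_{i+1}(H)=[\gamma_i(H),H]$. Their final terms are $H^{(\infty)}$ and $\gamma_\infty(H)$. All these operations commute with surjective homomorphisms. The group is \emph{perfect} if $H'=H$, \emph{solvable} if $H^{(\infty)}=1$, and \emph{nilpotent} if $\gamma_\infty(H)=1$. In the last case, its \emph{class} is the least $c$ with $\gamma_{c+1}(H)=1$. We denote the $j$-th projection of a direct product by $\pi_j$. Standard facts on groups can be found in~\cite{Rob}.

\begin{Lem}[\cite{Bab,BCFLS}]\label{tools}
Given generators of a finite black-box group, one can sample an element within statistical distance $\eta$ of uniform. With error probability $\eta$, one can also compute generators of normal closures, of commutators of normal subgroups, and of all terms of the derived and lower central series. The time is polynomial in the input length and $\log(1/\eta)$.
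\end{Lem}

A group of order at most $2^b$ is generated by $8(b+\kappa)$ uniform elements except with probability $2^{-\kappa}$, because a uniform element avoids a given proper subgroup with probability at least $1/2$. So generating sets can be kept short by resampling, and Lemma~\ref{tools} can be applied polynomially often. We take $\eta=2^{-\kappa}$ and treat these computations as exact, which changes all probabilities by a negligible amount. We also use the following case of Chebyshev's inequality: a binomial variable $Z$ with mean $\mu$ satisfies
\begin{equation}\label{cheb}
\Pr[Z<\mu/2]\le 4/\mu .
\end{equation}

\subsection{Overview of the results}

\begin{Thm}\label{main}
Let $\F$ be a key-homomorphic weak PRF with range $G$.
\begin{enumerate}
\item If $G$ is solvable, or if $\pp$ contains a positive multiple of the exponent of $G$, then $G$ is nilpotent except with negligible probability over $\pp$.
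\item If $G$ is nilpotent of class at least $d$, for a constant $d\ge1$, then $(d+1)$-party NIKE exists.
\end{enumerate}
In the other direction, key-homomorphic weak PRFs exist with the following ranges.
\begin{enumerate}\setcounter{enumi}{2}
\item A group of public order and class $d$, given a $d$-graded DDH system (Definition~\ref{graded}). For $d=2$, a pairing satisfying the SXDH assumption suffices.
\item A non-solvable group of hidden order, relative to a distribution of oracles and under the unbalanced factoring assumption (Section~\ref{hidden}).
\end{enumerate}
\end{Thm}

The group $\Z_p\rtimes\Z_q$ shows the idea behind the first claim. Suppose that $f_t$ is onto. Then $\Z_p$ appears as a chief factor of $S$, and the action of $s$ on that factor determines the $\Z_q$-part of $\F_s(t)$. But $S$ has at most $\ell$ chief factors. So two random inputs $t,t'$ give the same $\Z_q$-part \emph{for all keys} with probability at least $1/\ell$. In that case $\F_s(t)^{-1}\F_s(t')$ commutes with the translations, which can be tested.

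In a general solvable group, the chief factors cannot be isolated without knowing their orders, and $f_t$ may miss some of them. We deal with both problems by one long iterated commutator, which removes a chief factor at each coincidence without our having to know where the coincidences are.

\section{Attacks on Non-Nilpotent Groups}

\subsection{From pseudo-randomness to subgroups}

\begin{Lem}\label{matrix}
Let $\F$ be a weak PRF and let $\nu,m$ be polynomial in $\kappa$. For independent uniform $s_i$ and $t_j$, the matrix $(\F_{s_i}(t_j))_{i\in[\nu],j\in[m]}$ is computationally indistinguishable from a uniform matrix over $G$.
\end{Lem}
\begin{proof}
Replace the rows by uniform ones, one at a time. Given the $t_j$, the reduction samples all other rows itself.
\end{proof}

Take $\nu=8(m\ell+\kappa)$ and let $K\le G^m$ be generated by the rows. With overwhelming probability,
\[
K=\begin{cases}
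\{(f_{t_1}(s),\dots,f_{t_m}(s)) : s\in S\}&\text{in the \emph{real case}},\\
G^m&\text{in the \emph{random case}}.
\end{cases}
\]
It therefore suffices to tell these two cases apart from generators of $K$. Generators of $G$ are obtained by sampling.

\subsection{Solvable groups}\label{solv}

Let $G$ be solvable and not nilpotent. Let $k$ be the largest index for which $G^{(k)}$ is not nilpotent, and put
\[N=G^{(k)},\qquad \Sigma=S^{(k)},\qquad R=\gamma_\infty(N),\qquad V=R/R'.\]
Then $N'$ is nilpotent, $1\ne R\le N'$ and $[R,N]=R$. Let $c\ge1$ be the class of $R$. Each $f_t$ restricts to a homomorphism $\Sigma\to N$, and every such homomorphism maps $\gamma_\infty(\Sigma)$ into $R$. Conjugation makes $V$ an $N$-module, which we write additively. The next two lemmas are used only in the analysis.

\begin{Lem}\label{decomp}
There are a decomposition $V=V_1\oplus\dots\oplus V_h$ into $h\le\ell$ non-zero $N$-submodules, finite fields $\mathbb K_a$, and homomorphisms $\chi_a:N\to\mathbb K_a^*$ with the following property. Every composition factor of $V_a$ is isomorphic to $\mathbb K_a$, with $g\in N$ acting as multiplication by $\chi_a(g)$.
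\end{Lem}
\begin{proof}
The action factors through the nilpotent group $N/R$. Consider the $p$-primary part of $V$, of exponent $p^e$, and write $N/R=P\times O$ with $P$ a $p$-group and $p\nmid|O|$. The algebra $\FF_p[O]$ is semisimple. Its primitive central idempotents lift to orthogonal central idempotents of $\Z_{p^e}[O]$ with sum $1$, because the map between the centres is surjective with nilpotent kernel. These idempotents commute with $N/R$, so they split the primary part into $N$-submodules.

The normal $p$-subgroup $P$ acts trivially on every simple $\FF_p[N/R]$-module. Hence such a module is a simple $\FF_p[O]$-module, and it is determined by the idempotent that acts on it as the identity. So all composition factors within one summand are isomorphic. There are at most $\log_2|V|\le\ell$ non-zero summands over all primes.

A composition factor of $V$ is a chief factor of $N$. It is centralised by every nilpotent normal subgroup of $N$, and in particular by $N'$. It is therefore a simple module over the commutative ring $\Z[N/N']$, that is, a quotient of this ring by a maximal ideal. This quotient is $\mathbb K_a$.
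\end{proof}

Fix a composition series $0=V_{a,0}<V_{a,1}<\dots$ of each $V_a$; its length is at most $\ell$. We say that a homomorphism $f:\Sigma\to N$ \emph{touches} $a$ if the composite
\begin{equation}\label{touch}
\gamma_\infty(\Sigma)\xrightarrow{\ f\ }R\longrightarrow V\longrightarrow V_a
\end{equation}
is non-zero.

\begin{Lem}\label{few}
For each $a$, the set $\{\chi_a\circ f : f\text{ touches }a\}$ has at most $\ell$ elements.
\end{Lem}
\begin{proof}
Let $p$ be the characteristic of $\mathbb K_a$, and fix a chief series of $\Sigma$. Suppose that $f$ touches $a$, and let $\Sigma$ act on $V_a$ through $f$. The map \eqref{touch} is equivariant for conjugation in $\Sigma$. So its image is a non-zero $\Sigma$-module and contains a simple submodule $W$. The preimage of $W$ modulo the kernel of \eqref{touch} is a chief factor of $\Sigma$. By the Jordan-H\"older theorem, $W$ is $\Sigma$-isomorphic to a factor $X$ of the fixed series, and $X$ is an $\FF_p$-space.

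Let $i$ be minimal with $W\le V_{a,i}$. The map $W\to V_{a,i}/V_{a,i-1}\cong\mathbb K_a$ gives a non-zero $\FF_p$-linear map $\lambda:X\to\mathbb K_a$ with
\[\lambda(x^s)=\chi_a(f(s))\cdot\lambda(x)\qquad\text{for all }x\in X,\ s\in\Sigma.\]
Thus $\lambda$ is a common eigenvector of $\Sigma$, with character $\chi_a\circ f$, in the $\mathbb K_a$-space $\mathrm{Hom}_{\FF_p}(X,\mathbb K_a)$. This space has dimension $\dim_{\FF_p}X$, and the action on it does not depend on $f$. Eigenvectors with distinct characters are linearly independent. So each $X$ accounts for at most $\dim_{\FF_p}X$ characters, and these dimensions sum to at most $\log_2|\Sigma|\le\ell$.
\end{proof}

\begin{Thm}\label{solvthm}
Let $G$ be solvable and not nilpotent, and let $m=2J+1$ with $J=32000\,\ell^4$. There is a PPT black-box test which accepts with probability $1$ in the random case and at most $1/10$ in the real case, up to negligible terms.
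\end{Thm}
\begin{proof}
Number the coordinates $0,\dots,2J$. Using Lemma~\ref{tools}, the test proceeds as follows.
\begin{enumerate}
\item Compute $k$, $N$, $c$ and $L=K^{(k)}\le N^m$.
\item Let $W_0$ be the normal closure of $\gamma_\infty(\pi_0(L))$ in $N$.
\item For $j=1,\dots,J$, let $U_j$ be the normal closure in $N$ of the elements $\pi_{2j-1}(y)^{-1}\pi_{2j}(y)$, where $y$ runs over the generators of $L$. Put $W_j=[W_{j-1},U_j]$.
\item Accept if and only if $\gamma_c(W_J)\neq1$.
\end{enumerate}
Note that $U_j$ is the least normal subgroup of $N$ modulo which $\pi_{2j-1}$ and $\pi_{2j}$ agree on $L$. Moreover, $R\ge W_0\ge W_1\ge\cdots$ are normal in $N$.\medskip

\noindent\textbf{Random case.} Here $L=N^m$, so $W_0=R$ and $U_j=N$ for all $j$. Since $[R,N]=R$, we get $W_J=R$, and the test accepts.\medskip

\noindent\textbf{Real case.} Here $L=\{(f_{t_0}(s),\dots,f_{t_{2J}}(s)):s\in\Sigma\}$, and we view each $f_t$ as a map on $\Sigma$. Call $a$ \emph{frequent} if $\Pr_t[f_t\text{ touches }a]\ge1/(20\ell)$. Except with probability $1/20$, the map $f_{t_0}$ touches only frequent indices.

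Call $j$ a \emph{coincidence} for $a$ if $\chi_a\circ f_{t_{2j-1}}=\chi_a\circ f_{t_{2j}}$. For frequent $a$, Lemma~\ref{few} and the Cauchy-Schwarz inequality show that this has probability at least $(20\ell)^{-2}/\ell$, independently for each $j$. The expected number of coincidences is thus at least $80\ell$. By \eqref{cheb} and a union bound, every frequent $a$ has at least $\ell$ coincidences, except with probability $1/20$.

Assume that neither exception occurs. Let $W_{j,a}$ be the image of $W_j$ under $R\to V\to V_a$. It is generated by the elements $w^u-w$ with $w\in W_{j-1,a}$ and $u\in U_j$. If $f_{t_0}$ does not touch $a$, then already $W_{0,a}=0$. Otherwise $a$ is frequent. At each coincidence $j$ for $a$ we have $U_j\le\ker\chi_a$, so $U_j$ acts trivially on all factors $V_{a,i}/V_{a,i-1}$. Hence, for $i\ge1$,
\[W_{j-1,a}\le V_{a,i}\quad\Longrightarrow\quad W_{j,a}\le V_{a,i-1}.\]
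After $\ell$ coincidences we reach $0$. So $W_{J,a}=0$ for all $a$, which means $W_J\le R'$. Then $\gamma_c(W_J)\le\gamma_c(R')\le\gamma_{2c}(R)=1$, and the test rejects.
\end{proof}

\subsection{Non-solvable groups}\label{nonsolv}

An element is \emph{$r$-regular} if the prime $r$ does not divide its order, and \emph{$r$-singular} otherwise. The next lemma is our only use of the classification of finite simple groups.

\begin{Lem}[\cite{BPS,IKS}]\label{simple}
There is a constant $c_0>0$ such that every non-abelian finite simple group $T$ satisfies the following.
\begin{enumerate}
\item For every prime $r$, the proportion of $r$-regular elements is at least $c_0/\log_2|T|$.
\item For some $r\in\{2,3,5\}$, the proportion of $r$-singular elements is at least $c_0/\log_2|T|$.
\end{enumerate}
\end{Lem}
\begin{proof}
Any finite set of groups can be absorbed into $c_0$, since $|T|$ is even. Babai, P\'alfy and Saxl~\cite{BPS} show that the proportion of $r$-regular elements is $\Omega(1/\sqrt n)$ in $A_n$, at least $1/(2n)$ in a simple classical group of dimension $n$, and $\Omega(1)$ in the other simple groups. This gives the first claim.

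Isaacs, Kantor and Spaltenstein~\cite{IKS} show that, if $r$ divides the group order, the proportion of $r$-singular elements is at least $1/n$ in a permutation group of degree $n$. They also show that it is $\Omega(1/h)$ in a simple group of Lie type with Coxeter number $h$ and characteristic different from $r$. Take $r=2$ for alternating groups and in odd characteristic. In characteristic $2$, take $r=5$ for the Suzuki groups and $r=3$ otherwise. In each case $r$ divides $|T|$, and $n,h=O(\log|T|)$.
\end{proof}

For an element $z$ of a finite group $L$, let $D(L,z)=C^{(\infty)}$, where $C$ is the normal closure of $z$ in $L$. This is a perfect normal subgroup of $L$.

\begin{Lem}\label{product}
If $L=L_1\times\dots\times L_m$ and $z=(z_1,\dots,z_m)$, then $D(L,z)=\prod_i D(L_i,z_i)$.
\end{Lem}
\begin{proof}
Put $D=D(L,z)$. Then $\pi_i(D)=D(L_i,z_i)$ is perfect. Viewing $L_i$ as a subgroup of $L$, we have
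$\pi_i(D)=[\pi_i(D),\pi_i(D)]\le[\pi_i(D),L_i]=[D,L_i]\le D$.
So $D$ contains all its projections.
\end{proof}

\begin{Thm}\label{nonsolvthm}
Let $G$ be non-solvable and let $m=\ell+1$. Given a positive multiple $E$ of the exponent of $G$, there is a PPT black-box test which accepts with probability at least $9/10$ in the random case and $0$ in the real case, up to negligible terms.
\end{Thm}
\begin{proof}
Put $\rho=c_0/\ell$, and let $E_r$ be the largest divisor of $E$ coprime to $r$. For each $j\in[m]$, the test tries to \emph{isolate} coordinate $j$. It starts from $L=K^{(\infty)}$ and repeats the following round $\lceil120m^2/\rho^2\rceil$ times.
\begin{enumerate}
\item Choose $r\in\{2,3,5\}$ and $y\in L$ uniformly, and compute $L^*=D(L,y^{E_r})$.
\item If $\pi_j(L^*)\neq1$, replace $L$ by $L^*$.
\end{enumerate}
The attempt succeeds if at the end $\pi_j(L)\ne1$ and $\pi_i(L)=1$ for all $i\neq j$. The test accepts if all $m$ attempts succeed.\medskip

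\noindent\textbf{Real case.} If the test accepts, then for each $j$ the group $K$ has a non-trivial subgroup supported on coordinate $j$. So $|K|\ge2^m>|S|$. This is impossible, since $K$ is an image of $S$.\medskip

\noindent\textbf{Random case.} Initially $L=(G^{(\infty)})^m$ with $G^{(\infty)}\ne1$. By Lemma~\ref{product}, $L$ always remains a product of perfect groups $L_1,\dots,L_m$. The factors can only shrink, and $L_j\neq1$ throughout.

Condition on the history before some round, and let $i\neq j$ with $L_i\ne1$. Choose non-abelian simple quotients $T_i$ of $L_i$ and $T_j$ of $L_j$. The images of $y$ in $T_i$ and $T_j$ are independent and uniform. Their orders divide $E$, so each has trivial $E_r$-th power exactly when it is $r$-regular. By Lemma~\ref{simple}, with probability at least $\rho^2/3$ the image in $T_j$ is $r$-singular and the image in $T_i$ is $r$-regular. In that event $\pi_j(L^*)$ maps onto $T_j$, while $\pi_i(L^*)$ lies in the kernel of $L_i\to T_i$. So $L$ is replaced, and $|L_i|$ drops by a factor of at least $2$.

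After $\ell$ such drops, $L_i$ is trivial. Hence the probability that $L_i\neq1$ at the end is at most the probability that a binomial variable with mean at least $40m^2$ is less than $\ell$. By \eqref{cheb}, this is at most $1/(10m^2)$. A union bound over all pairs $(i,j)$ finishes the proof.
\end{proof}

\begin{Cor}\label{nilp}
Let $G$ be the range of a key-homomorphic weak PRF. If $G$ is solvable or a positive multiple of its exponent is public, then $G$ is nilpotent except with negligible probability.
\end{Cor}
\begin{proof}
A distinguisher uses Lemma~\ref{tools} to decide whether $G$ is nilpotent and whether it is solvable. If $G$ is nilpotent, it rejects. Otherwise it runs the test of Theorem~\ref{solvthm} or Theorem~\ref{nonsolvthm} on the rows of the given matrix, discarding unused columns. Up to a negligible term, its advantage is at least $\frac{9}{10}\Pr[G\text{ is not nilpotent}]$. Now apply Lemma~\ref{matrix}.
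\end{proof}

\subsection{Groups of public order with fast decryption}

An additive embedding has the form $\varphi(x)=g^x$ with $g=\varphi(1)$. The fast decryption in~\cite{VA} comes from the fact that all discrete logarithms to the base $g$ are easy.

\begin{Cor}\label{embed}
Suppose that $|G|$, a prime $p$ and an element $g\in G$ of order $p$ are public, and that discrete logarithms in $\langle g\rangle$ are efficiently computable. If the Sylow $p$-subgroups of $G$ are cyclic, for instance if $p^2\nmid|G|$, then no key-homomorphic weak PRF has range $G$.
\end{Cor}
\begin{proof}
Suppose that one exists. By Corollary~\ref{nilp}, we may assume $G=P\times O$ with $P$ a cyclic $p$-group and $p\nmid|O|$. Then $x\mapsto\log_g(x^{|G|/p})$ is an efficiently computable homomorphism of $G$ onto $\Z_p$. Apply it to every coordinate of $K$, with $m=\ell+1$. The resulting subspace of $\Z_p^m$ has dimension $m$ in the random case and at most $\log_p|S|\le\ell$ in the real case. Gaussian elimination distinguishes the two, contradicting Lemma~\ref{matrix}.
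\end{proof}

The corollary does not affect groups of hidden order, such as those used in~\cite{JL,CL}.

\section{Nilpotent Groups}

\subsection{Key exchange from the class}

We call a map from a product of groups to an abelian group \emph{multilinear} if it is a homomorphism in each argument.

\begin{Lem}\label{multi}
If $G$ is nilpotent of class $c\ge d\ge1$, then one can efficiently find an efficiently computable, non-trivial multilinear map $e:G^d\to\gamma_c(G)$.
\end{Lem}
\begin{proof}
Write $\gamma_i=\gamma_i(G)$. The group $\gamma_c$ is central, and commutation induces bilinear maps $\gamma_i/\gamma_{i+1}\times G/G'\to\gamma_{i+1}/\gamma_{i+2}$ whose images generate their targets. If $c=d$, take $e(x_1,\dots,x_d)=[x_1,\dots,x_d]$, read as $x_1$ when $d=1$.

If $c>d$, then $(g,x_1,\dots,x_d)\mapsto[g,x_1,\dots,x_d]$ is multilinear and non-trivial on $\gamma_{c-d}\times G^d$. So it stays non-trivial when $g$ is fixed to a suitable one of the generators of $\gamma_{c-d}$. A generator is suitable exactly when its normal closure $C$ satisfies $[C,G,\dots,G]\neq1$, with $d$ copies of $G$. Lemma~\ref{tools} decides this.
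\end{proof}

We now describe a protocol for parties $0,1,\dots,d$. Let $n=\ell+2\kappa$ and $m=dn\ell+d+1$. For $a\in[m]^d$, let $a_{-j}$ be $a$ with its $j$-th entry deleted. Products in $G$ are taken in increasing order of the index.

\begin{description}
\item[Setup.] Publish $\pp$, the map $e$, and independent uniform matrices $X^{1},\dots,X^{d}\in G^{m\times n}$.
\item[Party $j\ge1$.] Choose $\sigma^j\in\{0,1\}^n$ uniformly and publish $u^j\in G^m$, where
\[u^j_i=\prod_{b=1}^n (X^j_{i,b})^{\sigma^j_b}.\]
\item[Party $0$.] Choose a uniform bit $\tau_a$ for each $a\in[m]^d$. For all $j\in[d]$, $a_{-j}\in[m]^{d-1}$ and $b\in[n]$, publish
\[Y^j_{a_{-j},b}=\prod_{a_j=1}^m (X^j_{a_j,b})^{\tau_a}.\]
\item[Shared value.] Party $0$ computes
\[w=\prod_{a\in[m]^d}e(u^1_{a_1},\dots,u^d_{a_d})^{\tau_a}.\]
Party $j$ computes the following product, with $Y^j_{a_{-j},b}$ in the $j$-th argument:
\[\prod_{a_{-j},\,b}e(u^1_{a_1},\dots,Y^j_{a_{-j},b},\dots,u^d_{a_d})^{\sigma^j_b}.\]
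\end{description}

By linearity in the $j$-th argument, both expressions equal
\[\prod_{a,\,b}e(u^1_{a_1},\dots,X^j_{a_j,b},\dots,u^d_{a_d})^{\tau_a\sigma^j_b}.\]
The parties run $3\kappa\cdot2^{d+1}$ copies in parallel, with the same $\pp$ and $e$ and otherwise independent randomness. They compress the shared values to $\kappa$ bits with a public universal hash function.

\begin{Thm}\label{nike}
Let $d\geq1$ be constant. If a key-homomorphic weak PRF has a nilpotent range of class at least $d$, then this protocol is a $(d+1)$-party NIKE.
\end{Thm}

The proof is in Appendix~\ref{nikeproof}. It uses the weak PRF to replace the messages $u^j$ by uniform vectors. After that the key is statistically hidden, because party $0$ publishes fewer bits than $\tau$ contains.

\subsection{A construction for every class}

\begin{Def}[Graded DDH system]\label{graded}
A \emph{$d$-graded DDH system} consists of cyclic groups $G_{ij}$, $0\le i<j\le d$, of the same public prime order $p\ge2^\kappa$, with unique encodings and public generators. We write them additively, and $\langle x\rangle_{ij}$ denotes $x$ times the generator. We require efficient maps $(\langle x\rangle_{ij},\langle y\rangle_{jk})\mapsto\langle xy\rangle_{ik}$, and that DDH is hard in each $G_{i,i+1}$ given the whole system.
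\end{Def}

For $d=1$ this is DDH. For $d=2$ it is a pairing $G_{01}\times G_{12}\to G_{02}$ with DDH in both source groups, which is the SXDH assumption. For $d\ge3$ it is a multilinear-map assumption.

\begin{Thm}\label{constr}
Given a $d$-graded DDH system, there is a key-homomorphic weak PRF whose range has class $d$ and order $p^{d(d+1)/2}$.
\end{Thm}
\begin{proof}
Let $S$ be the group of upper unitriangular matrices over $\FF_p$ with indices $0,\dots,d$. It has the stated class and order, and its product is
\begin{equation}\label{ut}
(xy)_{ik}=x_{ik}+y_{ik}+\sum_{i<j<k}x_{ij}y_{jk}.
\end{equation}
Let $G$ be the same group, with $x$ encoded as $(\langle x_{ij}\rangle_{ij})_{i<j}$. The maps of the system evaluate \eqref{ut} on encodings, and inverses are powers. For an input $t=(\langle t_1\rangle_{01},\dots,\langle t_d\rangle_{d-1,d})$, define
\[\F_s(t)=\bigl(\langle s_{ij}\,t_{i+1}t_{i+2}\cdots t_j\rangle_{ij}\bigr)_{i<j}.\]
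This is efficiently computable. It is key-homomorphic, because the substitution multiplies every term of \eqref{ut} by the same factor $t_{i+1}\cdots t_k$.

Under DDH, $\langle t_{i+1}\rangle_{i,i+1}\mapsto\langle s_{ij}t_{i+1}\rangle_{i,i+1}$ is a weak PRF with key $s_{ij}$~\cite{NR}. The keys $s_{ij}$ are independent, so a hybrid argument replaces all these values by independent uniform ones. Entry $(i,j)$ of $\F_s(t)$ is obtained from such a value by pairing it with the encodings of $t_{i+2},\dots,t_j$. These scalars are non-zero with overwhelming probability, and then the entries are independent and uniform.
\end{proof}

\begin{Rem}
Corollary~\ref{nilp} and Theorem~\ref{nike} use only that the $f_t$ are independently sampled homomorphisms for which Lemma~\ref{matrix} holds. Exchanging keys and inputs, they also apply to the exactly \emph{input}-homomorphic weak PRFs of~\cite{AMPR}.
\end{Rem}

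\section{Non-Solvable Groups of Hidden Order}\label{hidden}

Theorem~\ref{solvthm} needs no information about orders, whereas Theorem~\ref{nonsolvthm} does. We show that this difference is inherent for black-box attacks. The \emph{unbalanced factoring assumption} says that, for every polynomial $b(\kappa)>\kappa$, no PPT algorithm factors $pP$ with non-negligible probability, where $p$ and $P$ are random primes of $\kappa$ and $b(\kappa)$ bits.

Choose a secret random $\kappa$-bit prime $p$. Let $S=G=\SL_2(\FF_p)$, with elements named by a secret random injection into $\{0,1\}^{4\kappa}$. Let $M=\{0,1\}^\kappa$, and choose secret independent uniform elements $g_t\in G$ for $t\in M$. An oracle provides sampling, multiplication and inversion in $G$, and evaluates
\[\F_s(t)=g_t\,s\,g_t^{-1}.\]
The family is key-homomorphic, and $G$ is non-solvable for $p\ge5$.

\begin{Thm}\label{oracle}
Under the unbalanced factoring assumption, every PPT distinguisher with access to this oracle has negligible advantage against the weak pseudo-randomness of $\F$. The probability includes the choice of the oracle.
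\end{Thm}

The proof is in Appendix~\ref{oracleproof}. We can now collect the results.

\begin{proof}[Proof of Theorem~\ref{main}]
The four claims are Corollary~\ref{nilp} and Theorems~\ref{nike}, \ref{constr} and~\ref{oracle}.
\end{proof}

\section{Conclusions}

Although the construction of Valovich and Ald\`a is stated for all finite groups, a range of public order must be nilpotent. If it is not abelian, it already gives three-party NIKE, and pairings suffice to build such a range. Affine and special linear groups, which have convenient embeddings of the integers, are therefore unavailable.

These results concern exact key homomorphism. They do not restrict the approximate homomorphisms used with lattices, or PSA schemes of another design. We leave open whether a non-solvable range of hidden order exists without oracles, and whether Theorem~\ref{nike} extends to a growing number of parties.

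\appendix

\section{Proof of Theorem~\ref{nike}}\label{nikeproof}

We use the leftover hash lemma~\cite{HILL} in the following form. Suppose that two copies of $A$, drawn independently given $B$, are equal with probability at most $\delta$, averaged over $B$. Let $H$ be an independent universal hash function into a set $Z$. Then $(B,H,H(A))$ is within statistical distance $\frac12\sqrt{\delta|Z|}$ of $(B,H,z)$ for uniform $z\in Z$.

\begin{Lem}\label{subprod}
Each pair $(X^j,u^j)$ is computationally indistinguishable from a uniform element of $G^{m\times n}\times G^m$.
\end{Lem}
\begin{proof}
We drop the index $j$. By Lemma~\ref{matrix}, we may replace $X_{i,b}$ by $\F_{s_b}(t_i)$. Then $u_i=\F_{s^*}(t_i)$ with $s^*=\prod_b s_b^{\sigma_b}$.

The maps $\sigma\mapsto\prod_b s_b^{\sigma_b}$ form a universal family, even if $S$ is not abelian. Indeed, for $\sigma\neq\sigma'$ some $s_b$ occurs in exactly one of the two products, so they agree with probability $1/|S|$. As $n=\ell+2\kappa$, the tuple $(s_1,\dots,s_n,s^*)$ is within $2^{-\kappa}$ of uniform. Now apply Lemma~\ref{matrix} with $n+1$ keys.
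\end{proof}

\begin{proof}[Proof of Theorem~\ref{nike}]
Correctness was shown above, and the running time is polynomial because $d$ is constant. The transcript and the shared value of each copy are efficiently computable from $X=(X^j)_j$, $u=(u^j)_j$ and $\tau$. By Lemma~\ref{subprod} and a hybrid argument, we may therefore assume that in every copy $u$ is uniform and independent of $(X,\tau)$.

Fix $\pp$ and $e$, and consider one copy. Let $Y$ be the message of party $0$. Draw $\tau,\tau'$ independently given $(X,u,Y)$, and let $w,w'$ be the corresponding shared values. For fixed $X$, the message $Y$ is a function of $\tau$ with at most $2^{dn\ell m^{d-1}}$ values. Therefore
\[\Pr[\tau=\tau']\le2^{dn\ell m^{d-1}-m^d}\le 1/2 .\]
Since $Y$ does not depend on $u$, the pair $(\tau,\tau')$ is independent of $u$. Fix $\tau\neq\tau'$. Then
\[w\,w'^{-1}=\prod_a e(u^1_{a_1},\dots,u^d_{a_d})^{\tau_a-\tau'_a}\]
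is a multilinear function of $(u^1,\dots,u^d)\in(G^m)^d$. It is non-trivial: choose $a$ with $\tau_a\neq\tau'_a$ and restrict each $u^j$ to vectors supported on position $a_j$, which leaves $e^{\pm1}$.

A non-trivial multilinear map in $d$ arguments differs from $1$ at a uniform point with probability at least $2^{-d}$. This follows by induction, since the first arguments that make the remaining map trivial form a proper subgroup. Hence $\Pr[w=w']\le1-2^{-d-1}$.

The copies are independent. So the tuple of all shared values has average collision probability at most $2^{-3\kappa}$ given the transcript. By the leftover hash lemma, the key is within $2^{-\kappa}$ of uniform given the transcript and the hash function.
\end{proof}

\section{Proof of Theorem~\ref{oracle}}\label{oracleproof}

Let the distinguisher make at most $Q$ queries, counting the challenge pairs, where $Q$ is a polynomial. We may assume that the challenge inputs $t_1,t_2,\dots$ are distinct.

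We define two \emph{symbolic games}, in which $G$ is replaced by a free group. Its generators are symbols $g_t$ for $t\in M$, a symbol $x_k$ for the $k$-th sampling query, and further symbols for the challenge. In the real game there is one further symbol $s$, and the $i$-th challenge value is $g_{t_i}sg_{t_i}^{-1}$. In the random game, the $i$-th challenge value is a new symbol $y_i$. Each new group element that is output receives a fresh random name. Names that have not been issued are rejected.

\begin{Lem}\label{symbolic}
The view of the distinguisher has the same distribution in both symbolic games.
\end{Lem}
\begin{proof}
Call a word in the $g_t$ \emph{positive} if it contains no inverses; the empty word is allowed. In the random game, every named element lies in the subgroup $\Delta$ generated by the elements $vx_kv^{-1}$ and $vy_iv^{-1}$ with $v$ positive.

Let $\theta$ be the homomorphism that fixes all $g_t$ and $x_k$ and sends $y_i$ to $g_{t_i}sg_{t_i}^{-1}$. It carries the challenge and the operations of the random game to those of the real game. In the real game, the elements $vx_kv^{-1}$ and $vsv^{-1}$, where $v$ runs over all reduced words in the $g_t$, form a free basis of the normal closure of $\{s,x_1,x_2,\dots\}$. The map $(v,i)\mapsto vg_{t_i}$ is injective for positive $v$. So $\theta$ sends the listed generators of $\Delta$ to distinct members of this basis, and is therefore injective on $\Delta$. Hence the same equalities hold in both games.
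\end{proof}

A run involves $O(Q)$ symbols. The quotient of two named elements is a word of length at most $\Lambda=2^{Q+3}$, which can be evaluated in any group with $O(Q)$ operations. By a \emph{random evaluation modulo} an integer, we mean the substitution of an independent matrix
\begin{equation}\label{param}
\begin{pmatrix}\alpha&\beta\\ \zeta&(1+\beta\zeta)/\alpha\end{pmatrix}
\end{equation}
for each symbol, where $\alpha$ is a uniform unit and $\beta,\zeta$ are uniform residues. Modulo a prime $p$, this matrix is within $1/p$ of uniform in $\SL_2(\FF_p)$.

\begin{Lem}\label{bigprime}
Let $w\neq1$ be a reduced word of length at most $\Lambda$ in $O(Q)$ symbols, and let $P$ be a random prime of $b=3(Q+\kappa)$ bits. A random evaluation of $w$ modulo $P$ is the identity with probability $O(2^{-\kappa})$.
\end{Lem}
\begin{proof}
The matrices $A=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $B=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ freely generate a subgroup of $\SL_2(\Z)$, and hence so do the matrices $B^iAB^{-i}$. Their diagonal entries are odd. Substituting them for the symbols of $w$ gives an integer matrix different from the identity, whose entries have $O(Q\Lambda)$ bits. So for all but $O(Q\Lambda)$ primes $P$, this substitution has the form \eqref{param} modulo $P$ and does not give the identity.

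For such $P$, some entry of $w-I$ is a non-zero rational function over $\FF_P$ in the parameters of \eqref{param}. After clearing denominators, it has degree $O(\Lambda)$. By the Schwartz-Zippel lemma, it vanishes with probability $O(\Lambda/P)$. There are $\Omega(2^b/b)$ primes of $b$ bits, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{oracle}]
Couple each actual game with its symbolic game by assigning independent uniform elements of $\SL_2(\FF_p)$ to the symbols. Guessing a valid name that has not been issued has probability $O(Q2^{-\kappa})$, since $|G|<2^{3\kappa}$. Apart from this, the two games agree unless the following event $\mathsf{Coll}$ occurs: two distinct named elements of the symbolic game have the same value in $\SL_2(\FF_p)$. By Lemma~\ref{symbolic}, it suffices to show that $\mathsf{Coll}$ has negligible probability in each game.

We construct an algorithm that factors $pP$, where $P$ has $b$ bits. It runs the symbolic game, which does not involve $p$. It decides equality of words by a random evaluation modulo a $b$-bit prime of its own choice. By Lemma~\ref{bigprime} and a union bound over the $O(Q^2)$ pairs of named elements, this simulation errs with negligible probability.

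It then takes a fresh random evaluation of all named elements modulo $pP$. For each pair, it computes the greatest common divisor of $pP$ and the four entries of the difference. With probability $\Pr[\mathsf{Coll}]$, up to a negligible term, some pair of distinct elements agrees modulo $p$. By Lemma~\ref{bigprime}, with overwhelming probability no such pair agrees modulo $P$. In that case one of the divisors equals $p$. So $\Pr[\mathsf{Coll}]$ is negligible.
\end{proof}

\end{document}
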